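# When does DeepONet need a hypernetwork? A gap theorem for subanalytic operators

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepONet represents some solution operators with very few basis functions and is inefficient for others. HyperDeepONet was proposed for operators of the second kind, but it was not known how to recognize them or whether intermediate cases exist. This study answers both questions for all bounded subanalytic operators, a class that includes finite-parameter problems with shocks, such as Burgers' equation and one-dimensional dam breaks. We prove a gap theorem. With $m$ input parameters and $d$ query variables, the number of basis functions needed for error $\epsilon$ is either $O(\log^{2\min(m,d)}(1/\epsilon))$ or at least $\epsilon^{-c}$ for some $c>0$. The exponent $2\min(m,d)$ is optimal. The first case occurs exactly when the singularities of the target functions, including the complex ones, stay attached to points that do not depend on the input. A HyperDeepONet of polylogarithmic size exists in both cases. Its advantage over DeepONet is therefore either at most polylogarithmic or exponential in a power of its size.

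## 1 Introduction

Operator learning replaces repeated numerical solution of a partial differential equation (PDE) by a trained map from data to solutions. When hardware is limited, the main question is how large this map must be.

DeepONet (Lu et al., 2021) expands every target function in one basis of $p$ functions. Its accuracy is therefore limited by the Kolmogorov widths of the solution set. Lee et al. (2023) proposed HyperDeepONet, in which a hypernetwork generates the parameters of a target network, for operators whose target functions are too complex for a small basis. They compare the two models on Sobolev balls of smoothness $r$. Their lower bound for the trunk net and the upper bound they quote for the target network are both of order $\epsilon^{-d/r}$. Such worst-case bounds do not tell us which individual operators benefit from the new model, or by how much.

The standard examples fall into two groups. Analytic problems have exponentially or stretched-exponentially decaying widths, and transport problems have algebraically decaying widths. Smoothness alone does not explain this division. The $C^\infty$ kernel $\sum_j e^{-\log^2j}\cos 2\pi j(a-y)$ belongs to neither group.

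We show that the division is forced whenever the operator is subanalytic. Informally, this means that it has a finite description by analytic functions, inequalities, implicit equations and optimization. The contributions are the following.

- We prove that the number of basis functions grows either polylogarithmically or at least algebraically in $1/\epsilon$ (Theorem 1). The alternative is the same in all $L^q$ norms, and the exponent of the logarithm is optimal (Proposition 1).
- We characterize the two cases by the motion of singularities (Theorem 2). The characterization detects slow operators whose real singularities do not move at all.
- We convert these results into bounds on network size (Theorem 3). HyperDeepONet always has polylogarithmic size, and DeepONet attains the same bound precisely in the first case.

## 2 Related work

Lanthaler et al. (2022) bounded the error of DeepONet from below by a tail of covariance eigenvalues. Algebraic lower bounds are known for particular transport and wave problems (Ohlberger & Rave, 2016; Greif & Urban, 2019). Upper bounds usually come from holomorphy (Cohen & DeVore, 2016) or from special matrix structure (Beckermann & Townsend, 2017). These results give sufficient conditions for one behavior or the other. To our knowledge, a gap between the two was not known even for semialgebraic kernels on the unit square.

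The closest work in operator learning is that of Lanthaler et al. (2023). They separate DeepONet from models with nonlinear reconstruction for two input families: advected box waves, and translates of one sine wave under Burgers' equation. Galanti & Wolf (2020) compare hypernetworks with embedding methods on Sobolev balls. Kratsios et al. (2026) apply tame geometry to the networks themselves, whereas we apply it to the operator.

Our main tool is the preparation theorem of Lion & Rolin (1997) and Parusiński (2001). Yomdin (2015) and Binyamini & Novikov (2019) cover tame sets, up to a small remainder, by polylogarithmically many analytic charts. Such charts mix input and query variables, so they do not give low rank.

Several ideas in the proofs are borrowed. Interpolation on geometric meshes goes back to DeVore & Scherer (1980), and its emulation by networks to Opschoor et al. (2020). Part (i) of Theorem 3 adapts these methods. The separation of integer powers from other powers in Lemma 3 follows the proof of Tamm's theorem by van den Dries & Miller (1994). Part (ii) of Theorem 3 uses the pseudoskeleton argument of Goreinov et al. (1997).

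## 3 Operator learning

### 3.1 Problem setting

Let $U=[0,1]^m$ and $Y=[0,1]^d$, with $m,d\ge1$. The input functions $u_a$ are indexed by $a\in U$, which may consist of sensor values, coefficients or physical parameters. The query variable $y\in Y$ may include time. An operator $\mathcal G$ is described by its *kernel*
$$K(a,y)=\mathcal G(u_a)(y).$$
Throughout, $k=\min(m,d)$ and $L=\log(1/\epsilon)$. Constants may depend on $K$ and on the norm, but not on $\epsilon$.

Networks are feedforward ReLU networks, with skip connections allowed. Their size is the number of nonzero weights and biases. A HyperDeepONet has the form $\mathrm{NN}(y;h(a))$, where the hypernetwork $h$ outputs all parameters of a target network of fixed architecture. Its total size is the sum of the two sizes.

### 3.2 DeepONet and its limitation

A DeepONet has the form $\sum_{j=1}^p\beta_j(a)\tau_j(y)$, with branch net $\beta$ and trunk net $\tau$. For $1\le q\le\infty$, let $p_q(\epsilon)$ be the least $p$ for which
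$$\Big\|K-\sum_{j=1}^p\beta_j\otimes\tau_j\Big\|_{L^q(U\times Y)}\le\epsilon$$
holds with arbitrary $\beta_j,\tau_j\in L^q$. For $q=\infty$ we use bounded measurable functions and the supremum over all points. Every DeepONet with error $\epsilon$ has at least $p_q(\epsilon)$ basis functions, whatever its encoder, depth or activation.

The number $p_2(\epsilon)$ is the least $p$ with $\sum_{j>p}\lambda_j\le\epsilon^2$, where $\lambda_j$ are the eigenvalues of the uncentered covariance of the outputs. For continuous $K$, the dimension at which the Kolmogorov width of $\{K(a,\cdot)\}$ in $L^q(Y)$ reaches $\epsilon$ lies between $p_1(2\epsilon)$ and $p_\infty(\epsilon)$. Our results therefore apply to both quantities.

## 4 Comparison on complexity of DeepONet and HyperDeepONet

### 4.1 Notations and definitions

A set is **tame** if it is globally subanalytic. Such sets are generated, using products, Boolean operations and projections, by semialgebraic sets and graphs of functions analytic on closed boxes. A function is tame if its graph is tame. A family $f_x(t)$ is tame if it is jointly tame in $(x,t)$. Tame functions may be discontinuous.

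**Definition 1** (Control). A function $f:[0,1]\to\mathbb R$ is *$(\rho,B)$-analytic at $t$* if $(t-\rho,t+\rho)\subset[0,1]$ and $f$ extends from this interval to a holomorphic function on $|z-t|<\rho$ bounded by $B$. A finite set $\Theta$ with $\{0,1\}\subset\Theta\subset[0,1]$ *controls $f$ with constant $B\ge1$* if $f$ is $(\operatorname{dist}(t,\Theta)/B,\,B)$-analytic at every $t\notin\Theta$.

Each bounded tame function is controlled by some finite set (Lemma 1). What matters is whether one set serves all inputs.

**Definition 2** (Pinned kernel). A continuous tame kernel $K$ is *pinned* if the following holds for every tame family of uniformly Lipschitz arcs $\gamma_s:[0,1]\to Y$. There are a constant $B$ and tame functions $\theta_1,\dots,\theta_J$ such that $\{\theta_1(s),\dots,\theta_J(s)\}$ controls $t\mapsto K(a,\gamma_s(t))$ with constant $B$, for all $s$ and all $a\in U$.

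### 4.2 The gap in the number of basis functions

**Theorem 1** (Gap theorem). *Every bounded tame kernel $K$ satisfies exactly one of the following.*

- ***Fast case.*** *For every $1\le q<\infty$, $p_q(\epsilon)=O(L^{2k})$. If $K$ is continuous, this also holds for $q=\infty$.*
- ***Slow case.*** *There is $c>0$ such that $p_q(\epsilon)\ge\epsilon^{-c}$ for all $1\le q\le\infty$ and all sufficiently small $\epsilon$.*

Equivalently, the best error with $p$ basis functions is either at most $C\exp(-cp^{1/(2k)})$ or at least $cp^{-A}$. In particular, decay faster than every power along a single subsequence, in $L^1$, implies stretched-exponential decay in every $L^q$ with $q<\infty$.

**Theorem 2** (Characterization). *Let $K$ be bounded and tame.*

1. *If $K$ is continuous, it is fast if and only if it is pinned. For $d=1$, this is equivalent to one finite set controlling all $K(a,\cdot)$ with one constant.*
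2. *In general, $K$ is fast if and only if there are nonempty closed tame null sets $Z_U\subset U$ and $Z_Y\subset Y$ such that $\operatorname{dist}(a,Z_U)\operatorname{dist}(y,Z_Y)K(a,y)$ agrees almost everywhere with a pinned kernel.*

The proofs are in Appendix C. For a pinned kernel, we interpolate along arcs at nodes that do not depend on $a$. The nodes sweep out tame sets of lower dimension, which allows an induction.

The converse is harder. A singularity might be so weak that it costs less than any power of $\epsilon$, and the definition of the radius of analyticity is not a first-order condition to which tame geometry applies. Lemma 3 supplies a tame test for analyticity whose failure can be detected by finite differences of a fixed order. These differences produce large diagonally dominant matrices.

**Proposition 1** (Sharpness). *The continuous semialgebraic kernel $\prod_{i=1}^k a_iy_i/(a_i+y_i)$, with $0/0=0$, has $p_q(\epsilon)=\Theta(L^{2k})$ for every $1\le q\le\infty$.*

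The proof is in Appendix D.

### 4.3 Total complexity

**Theorem 3** (Complexity of the two models). *Let $K$ be bounded and tame, and let $1\le q<\infty$. The following hold for error $\epsilon$ in $L^q(U\times Y)$.*

*(i) There is a HyperDeepONet with target size $O(L^{2d})$ and total size $O(L^{2(m+d)})$.*

*(ii) If $K$ is fast, there is a DeepONet with $O(L^{2k})$ basis functions and total size $O(L^{2(m+d)})$.*

*(iii) If $K$ is slow, every DeepONet has size $\Omega(\epsilon^{-c})$ for some $c>0$.*

The proof is in Appendix E. The HyperDeepONet uses the same interpolation as the fast case of Theorem 1, but its nodes move with the input.

## 5 Examples

**Complex singularities.** Consider, on the unit square,
$$K_1(a,y)=\sqrt{y^2+a^2},\qquad K_2(a,y)=\sqrt{(y-a)^2+a^4}.$$
Both are real analytic except at the origin. The set $\{0,1\}$ controls every $K_1(a,\cdot)$, because $\operatorname{Re}z^2>0$ on $|z-y|<y/2$. Hence $K_1$ is fast. The function $K_2(a,\cdot)$ has branch points $a\pm ia^2$. Its radius of analyticity at $y=a$ is $a^2$, while $\operatorname{dist}(a,\Theta)=a$ for any fixed $\Theta\ni0$ and small $a$. Hence $K_2$ is slow.

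**Burgers' equation.** Let $u_a$ be the mean-zero, $1$-periodic trigonometric polynomials of a fixed degree whose coefficients lie in a closed box with nonempty interior. Identify this box with $U$. Let $K(a,\cdot)$ be the entropy solution of $w_t+ww_x=0$ at time $T>0$, and put $T_*=1/\max_{a,x}(-u_a'(x))$.

**Corollary 1.** *For every $T$, a HyperDeepONet with target size $O(L^2)$ and polylogarithmic total size attains error $\epsilon$ in $L^q$, $q<\infty$. DeepONet has polylogarithmic size for $T<T_*$ and needs size $\Omega(\epsilon^{-c})$ for $T>T_*$.*

*Proof.* By the Lax–Oleinik formula, $K(a,y)=(y-z)/T$, where $z=z(a,y)$ is the least minimizer of $\int_0^zu_a+(y-z)^2/(2T)$. The minimization can be restricted to a compact interval, so $K$ is tame. Moreover, $z$ is nondecreasing in $y$ and satisfies $y=z+Tu_a(z)$.

For $T<T_*$, the implicit function theorem makes $K$ analytic near $U\times Y$, so $K$ is fast.

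For $T>T_*$, the map $z\mapsto z+Tu_a(z)$ is not monotone for $a$ in an open set. For these $a$, the function $z(a,\cdot)$ is not onto $\mathbb R$, so the solution has a jump. If $K$ were fast, Theorem 2 would confine the jumps to a fixed finite set for almost every $a$. Translation by $\xi$ preserves measure on the coefficient space and moves the jumps by $\xi$. By Fubini's theorem, almost every small translate of some solution with a jump would have its jumps in that finite set, which is impossible. Now apply Theorem 3. ∎

No assumption is made on how the shocks form or merge. In the same way, the Hopf–Lax formula shows that $v_t+|\nabla v|^2/2=0$, with an analytic family of periodic data, has a tame kernel in every dimension.

**Shallow water equations.** Consider a one-dimensional dam break whose depths $h_L>h_R>0$ and dam position range over a box. The water height consists of constant states, a rarefaction fan and a shock, all given by algebraic equations. It is therefore tame in the parameters and in $(t,x)$. The shock moves with the dam, so Theorem 2 shows that the kernel is slow on every query window that the shock enters. A HyperDeepONet of target size $O(L^4)$ suffices.

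## 6 Conclusion and discussion

For subanalytic operators, a complex target function space has an exact meaning: its singularities cannot be pinned. DeepONet is efficient for all other subanalytic operators, and HyperDeepONet is efficient in both cases.

The results have several limits. They concern approximation at fixed $m$ and $d$, and say nothing about training. The exponent $c$ can be arbitrarily small, as the slow kernels $|a-y|^{2r+1}$ show. Our hypernetwork varies only biases, so the results do not separate HyperDeepONet from other nonlinear decoders such as NOMAD (Seidman et al., 2022). We also do not know whether the two-dimensional radial dam break is tame.

## A Notations and standard facts

We write $\Delta_h^rg(\xi)=\sum_{i=0}^r(-1)^{r-i}\binom ri g(\xi+ih)$. Facts F1 and F2 can be found in van den Dries (1998) and van den Dries & Miller (1996), and F3 in Yomdin & Comte (2004).

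**F1 (Closure and decomposition).**
- First-order definitions preserve tameness. This covers images, closures, suprema, limits and derivatives.
- A tame condition that has a solution for each parameter has a solution that is a tame function of the parameter. We call this *tame choice*.
- A tame subset of $\mathbb R$ is a finite union of points and intervals, and their number is bounded in a tame family.
- The members of a tame family of functions of one variable are monotone between boundedly many points, which depend tamely on the parameter.
- A tame set splits into finitely many $C^1$ cells on which given tame maps are $C^1$ and have constant rank. Tame maps do not increase dimension.

**F2 (Power growth).** As $\lambda\to0^+$, a tame function of $\lambda$ is either eventually zero or asymptotic to $c\lambda^e$, with $c\neq0$ and $e\in\mathbb Q$. A continuous tame function on a compact set is Hölder continuous.

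**F3 (Tubes).** The $\eta$-neighborhood of a bounded tame set with empty interior has volume $O(\eta)$.

**F4 (Preparation;** Cluckers & Miller, 2011, Theorem 2.4 and Lemma 2.6**).** Let $f_x(t)$ be tame on $X\times[0,1]$. This set splits into finitely many tame pieces, each either a graph or a *band* between two graphs over a subset of $X$. On each band,
$$f_x(t)=\alpha(x)\,|t-\theta(x)|^{e/\ell}\;V\!\big(c(x),\ b_+(x)|t-\theta(x)|^{1/\ell},\ b_-(x)|t-\theta(x)|^{-1/\ell}\big).\tag{1}$$
Here $e\in\mathbb Z$, $\ell\ge1$ is an integer, and the functions $\alpha,\theta,b_\pm$ and the vector $c$ are tame. The graph of the *center* $\theta$ misses the band. The argument of $V$ has a range with compact closure $Q$, and $V$ is analytic and nonzero near $Q$.

If $f$ is bounded, it follows that $|\alpha(x)|\,|t-\theta(x)|^{e/\ell}\le M$ on the band, for some $M>0$.

**F5** (Whitney, 1957). A continuous function $g$ on a compact interval is within $C_r\sup|\Delta_h^rg|$ of a polynomial of degree less than $r$. The supremum is over all differences supported in the interval.

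## B Tame functions of one variable

In this appendix, $f_x:[0,1]\to\mathbb R$ is a uniformly bounded tame family.

**Lemma 1.** *There are $B$ and tame functions $\theta_1,\dots,\theta_J$ such that $\{\theta_i(x)\}$ controls $f_x$ with constant $B$ for every $x$.*

*Proof.* Let $\Theta(x)$ consist of $0$, $1$ and the points of the graphs in F4 above $x$. On a band we have $|t-\theta(x)|\ge\operatorname{dist}(t,\Theta(x))$. If $t$ is replaced by a complex $z$ with $|z-t|\le\kappa|t-\theta(x)|$, each power in (1) continues holomorphically and changes by a factor $1+O(\kappa)$. For a small fixed $\kappa$, the argument of $V$ stays in a complex neighborhood of $Q$ on which $V$ is holomorphic and bounded. The prefactor stays bounded by $2M$. ∎

Given $B$ and $n\ge2$, put $r_j=2^{-n}(1+\frac1{8B})^j$, stopping at the first $r_j>1$. Place $n$ Chebyshev nodes in each interval $[r_j,r_{j+1}]$. Let $T_n$ consist of all these nodes and $0$. Then $|T_n|=O(n^2)$.

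**Lemma 2.** *Let $\Theta$ control $f$ with constant $B$. Write $t=\theta\pm r$, where $\theta$ is a point of $\Theta$ nearest to $t$, and suppose $r\in[r_j,r_{j+1})$. Interpolate $\nu\mapsto f(\theta\pm\nu)$ by a polynomial at the nodes of this interval. Its value at $r$ is $f(t)+O(2^{-n})$. This value is a combination of the nodal values whose coefficients depend only on $r$ and have absolute sum $O(n)$.*

*Proof.* The interval has length at most $r/(8B)$, and $f$ is $(r/B,B)$-analytic at $t$. So the Taylor polynomial of degree $n-1$ at $t$ has error at most $2B8^{-n}$ on the corresponding interval. The Lebesgue constant of Chebyshev interpolation is $O(\log n)$, which gives both claims. ∎

**Lemma 3** (A tame test for analyticity). *Suppose every $f_x$ is continuous. There are a constant $B$ and a tame set of triples $(x,t,\rho)$, called good, with the following properties.*

*(a) If $(x,t,\rho)$ is good, then $f_x$ is $(\rho,B)$-analytic at $t$.*

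*(b) Let $x,t$ and $\rho>0$ be tame functions of $\lambda$ with $[t-\rho,t+\rho]\subset[0,1]$. Put $g_\lambda(\xi)=f_x(t+\rho\xi)$ on $[-1,1]$. Suppose that, for every $r\ge1$, the quantity $\sup_{\xi,h}|\Delta_h^rg_\lambda(\xi)|/h^r$ stays bounded as $\lambda\to0$. Then, for every sufficiently small rational $b>0$, the triple $(x,t,\lambda^b\rho)$ is good for all small $\lambda$.*

*Proof.* **Step 1: the test.** We attach finitely many model functions $H(\psi,\xi)$ to each band in (1). Their parameter is $\psi=(A,c,v,w,\omega)$, with $|A|\le2M$.

The first model is
$$H(\psi,\xi)=A(1+\omega\xi)^{e/\ell}\,V\big(c,\ v(1+\omega\xi)^{1/\ell},\ w(1+\omega\xi)^{-1/\ell}\big),\tag{2}$$
where $\operatorname{dist}((c,v,w),Q)\le\kappa$ and $|\omega|\le\kappa$. For small $\kappa$, it is a bounded holomorphic function of $\omega\xi$ on $|\omega\xi|\le3\kappa$.

Next, at each point $(c_0,0,0)\in Q$, expand $V=\sum V_{ij}(c)v^iw^j$. There is $\delta>0$ such that $|V_{ij}(c)|\le C\delta^{-i-j}$ for complex $|c-c_0|\le\delta$. Define
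$$H(\psi,\xi)=A\sum_{e+i-j\in\{0,\ell,2\ell,\dots\}}V_{ij}(c)\,v^iw^j\,(\xi+\omega)^{(e+i-j)/\ell}.\tag{3}$$
The series converges normally for complex $|v|,|w|\le\delta/6$ and $|\xi+\omega|\le3$. We use the real parameter range $|c-c_0|\le\delta/2$, $|v|,|w|\le\delta/12$, $|\omega|\le1/2$. Finitely many of the open balls $|c-c_0|<\delta/2$ cover the compact set $\{c:(c,0,0)\in Q\}$, and we keep only the corresponding models.

Call $(x,t,\rho)$ good if $[t-\rho,t+\rho]\subset[0,1]$ and, for some model and some admissible $\psi$,
$$f_x(t+\rho\xi)=H(\psi,\xi)\quad\text{for all }\xi\in[-1,1].$$
Each model is analytic near its compact tame domain, so this condition is tame. Property (a) holds by construction.

**Step 2: choosing a model.** Assume the hypotheses of (b). In the coordinate of $g_\lambda$, the endpoints and centers of the bands above $x(\lambda)$ are finitely many tame functions of $\lambda$. By F2, there is $b_0>0$ such that each is either $O(\lambda^{b_0})$ or bounded away from zero.

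Fix a rational $b\in(0,b_0)$ and put $G_\lambda(\xi)=g_\lambda(\lambda^b\xi)$. In this new coordinate, every endpoint and center tends to $0$ or to $\pm\infty$. Hence $[1/4,4]$ lies in one fixed band for small $\lambda$. There are two cases.

*The center of this band tends to infinity.* Write it as $-1/\omega$. On $[1/4,4]$, formula (1) gives $G_\lambda=H(\psi(\lambda),\cdot)$ with $H$ as in (2). Evaluating at $\xi=1$ shows that $\psi(\lambda)$ is admissible for small $\lambda$. Put $\zeta=\xi$.

*The center tends to zero.* Write it as $-\omega$ and put $\zeta=\xi+\omega$. On the band,
$$G_\lambda=A\zeta^{e/\ell}V(c,v\zeta^{1/\ell},w\zeta^{-1/\ell}).$$
The left end of the band lies between the center and $1/4$, so it tends to $0$. The right end tends to $\infty$. Since the argument of $V$ is bounded on the band, $v\to0$ and $w\to0$. Taking $\zeta=1$ gives $|A|\le M$ and $(c,v,w)\in Q$. Thus $(c,v,w)$ converges to a point $(c_*,0,0)\in Q$, and $\psi(\lambda)$ is eventually admissible for one fixed model (3).

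In both cases, $\psi(\lambda)$ is tame, and the parameters that tend to zero do so at least like a power of $\lambda$. Expanding (2), or expanding $V$ and collecting powers, we obtain
$$G_\lambda=\sum_{n\in\mathbb Z}h_n(\lambda)\zeta^{n/\ell}\quad(\tfrac12\le\zeta\le1),\qquad H(\psi(\lambda),\cdot)=\sum_{n\in\{0,\ell,2\ell,\dots\}}h_n(\lambda)\zeta^{n/\ell}\quad(|\zeta|\le2),$$
with $|h_n(\lambda)|\le C\lambda^{b'(|n|-|e|)}$ for some $b'>0$.

**Step 3: the model is exact.** Fix $R>0$, and take $r$ with $br\ge R$. By the hypothesis and F5, there is a polynomial $P_\lambda(\zeta)$ of degree less than $r$ with $G_\lambda-P_\lambda=O(\lambda^R)$ on $|\xi|\le3$. Choose $n_0\ge\ell r$ so large that $\sum_{|n|>n_0}|h_n|2^{|n|}=O(\lambda^R)$. Then
$$\sum_{|n|\le n_0}h_n\zeta^{n/\ell}-P_\lambda(\zeta)=O(\lambda^R)\quad\text{on }[\tfrac12,1].$$
The finitely many functions $\zeta^{n/\ell}$, $|n|\le n_0$, are linearly independent. So this estimate holds coefficient by coefficient. Keeping the nonnegative integer powers gives $H-P_\lambda=O(\lambda^R)$ on $|\zeta|\le2$. Therefore
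$$\sup_{|\xi|\le1}|G_\lambda(\xi)-H(\psi(\lambda),\xi)|=O(\lambda^R).$$
The left side is a tame function of $\lambda$, and $R$ is arbitrary. By F2, it vanishes for small $\lambda$. ∎

## C Proof of Theorems 1 and 2

### C.1 Upper bound for pinned kernels

**Lemma 4.** *If $K$ is pinned, then $p_\infty(\epsilon)=O(L^{2d})$.*

*Proof.* Let $\alpha\in(0,1]$ be a Hölder exponent of $K$. We prove the following statement by induction on $j$.

> For every tame family of sets $X_s\subset Y$ of dimension at most $j$, there is $C$ with this property. For all $s$ and $n\ge2$, some subspace of $C(U)$ of dimension at most $Cn^{2j}$ approximates every $K(\cdot,y)$, $y\in X_s$, within $Cn^j2^{-\alpha n}$.

For $j=0$, the sets $X_s$ are finite and of bounded cardinality, so the statement holds.

Let $j\ge1$. We first cover $X_s$ by a tame family of uniformly Lipschitz arcs $\gamma_{s,z}$, $z\in Z_s$, with $\dim Z_s\le j-1$. Decompose the total space of the family into cells. A fiber cell of dimension $j'\ge1$ is a graph over $j'$ of the coordinates, and fixing $j'-1$ of these cuts it into curves. By F1, each curve splits into boundedly many points and $C^1$ pieces on which one coordinate has the largest speed. Parametrize each piece by this coordinate, rescale to $[0,1]$, and extend to the endpoints. The result is $\sqrt d$-Lipschitz. Points are treated as constant arcs. The finitely many labels of cells and pieces do not raise the dimension of $Z_s$.

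Definition 2 now gives control points $\theta_i(s,z)$ that do not depend on $a$. The sets
$$X'_{s,\nu}=\{\gamma_{s,z}(\theta_i(s,z)\pm\nu):\ z\in Z_s,\ i\le J,\ \theta_i(s,z)\pm\nu\in[0,1]\}$$
form one tame family, indexed by $(s,\nu)$, of dimension at most $j-1$.

Let $y=\gamma_{s,z}(t)$. If $t$ is within $2^{-n}$ of a control point, then $K(\cdot,y)$ is within $C2^{-\alpha n}$ of $K(\cdot,y')$ for some $y'\in X'_{s,0}$. Otherwise, Lemma 2 applies with the same nodes and coefficients for all $a$. In both cases, $K(\cdot,y)$ is within $C2^{-\alpha n}$ of a combination of functions $K(\cdot,y')$ with $y'\in\bigcup_{\nu\in T_n}X'_{s,\nu}$, and the coefficients have absolute sum $O(n)$.

The induction hypothesis gives a subspace for each $\nu\in T_n$, with a constant independent of $(s,\nu)$. The sum of these subspaces has dimension $O(n^2\cdot n^{2j-2})$ and error $O(n\cdot n^{j-1}2^{-\alpha n})$. This completes the induction.

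Apply the statement to $Y$, with $n$ a large multiple of $L$. By uniform continuity, the coefficients can be taken constant on small cubes of $Y$, so they are bounded and measurable. ∎

### C.2 Lower bound for kernels that are not pinned

**Lemma 5.** *If $K$ is continuous, tame and not pinned, then $K$ is slow.*

*Proof.* Take a family of arcs for which Definition 2 fails. Apply Lemma 3 to $f_{s,a}(t)=K(a,\gamma_s(t))$, and define the tame function
$$R_s(t)=\inf_{a\in U}\ \sup\big(\{0\}\cup\{\rho:((s,a),t,\rho)\text{ is good}\}\big).$$

**Step 1: intervals on which the test fails everywhere.** Suppose some $\lambda_0>0$ satisfies $\sup_IR_s\ge\lambda_0|I|$ for all $s$ and all open intervals $I\subset[0,1]$. Let $\Theta(s)$ consist of $0$, $1$ and the points from F1 between which $R_s$ is monotone. If $R_s$ is nondecreasing on such a piece $(\theta,\theta')$, the choice $I=(\theta,t)$ gives $R_s(t)\ge\lambda_0(t-\theta)$. The nonincreasing case is symmetric. Thus $R_s(t)\ge\lambda_0\operatorname{dist}(t,\Theta(s))$. By Lemma 3(a), $\Theta(s)$ controls all $f_{s,a}$ with one constant, contrary to the choice of the arcs.

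So for every $\lambda\in(0,1)$ there are $s$ and $I=(t_0,t_0+|I|)$ with $R_s<\lambda|I|$ on $I$. Choose them tamely in $\lambda$. For $z\in(0,1)$, choose $a(\lambda,z)$ tamely so that, for this input, no radius $\rho\ge\lambda|I|$ is good at the point $t_0+|I|z$. Put
$$g_{\lambda,z}(\xi)=K\big(a(\lambda,z),\ \gamma_s(t_0+|I|\xi)\big),\qquad\xi\in[0,1].$$
The arc and the interval do not depend on $z$.

**Step 2: differences of a fixed order.** Fix $z$, and consider Lemma 3(b) at the point $t_0+|I|z$ with $\rho=\lambda^{1/2}|I|$. Its conclusion is false for every $b<1/2$. Hence its hypothesis fails for some $r\ge1$. The supremum in that hypothesis is tame in $\lambda$, with $+\infty$ allowed. Since it is unbounded, it exceeds $1$ for all small $\lambda$. So there are $\xi$ and $h>0$ with
$$[\xi,\xi+rh]\subset[z-\lambda^{1/2},z+\lambda^{1/2}]\subset[0,1],\qquad(\lambda^{1/2}/h)^r\,|\Delta_h^rg_{\lambda,z}(\xi)|\ge1.\tag{4}$$
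By tame choice and F2, there is an integer $A$ such that (4) has a solution with $h\ge\lambda^A$ for every $\lambda<1/A$.

For fixed $(r,A)$, the set of $z$ with this property is tame. These countably many sets cover $(0,1)$, so one of them contains an interval $I_*$. Fix its $r$ and $A$.

**Step 3: a diagonally dominant matrix.** By Lemma 1 and Cauchy's estimate, there are sets $\Theta_{\lambda,z}$ of bounded cardinality with
$$|g_{\lambda,z}^{(r)}(\xi)|\le C\operatorname{dist}(\xi,\Theta_{\lambda,z})^{-r}.$$
Draw $n=\lfloor c\lambda^{-1/8}\rfloor$ independent uniform points $z_i\in I_*$. The probability that $\operatorname{dist}(z_j,\Theta_{\lambda,z_i})<2\lambda^{1/4}$ for some $i\ne j$ is at most $Cn^2\lambda^{1/4}$. This is less than $1$ if $c$ is small, so we can fix points for which it does not happen.

Take $(\xi_j,h_j)$ from (4) for $z_j$, with $h_j\ge\lambda^A$, and set
$$M_{ij}=(\lambda^{1/2}/h_j)^r\,\Delta_{h_j}^rg_{\lambda,z_i}(\xi_j).$$
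Then $|M_{ii}|\ge1$. For $i\neq j$, the derivative bound gives $|M_{ij}|\le C\lambda^{r/2}\lambda^{-r/4}\le C\lambda^{1/4}$.

Each entry $M_{ij}$ is a linear functional, depending only on $j$, applied to $K(a(\lambda,z_i),\cdot)$. Replace $K$ by a kernel of rank $p$ with uniform error $\lambda^{Ar+1}$. The new matrix has rank at most $p$, and each entry changes by at most $2^r\lambda$. Since $n\lambda^{1/4}\to0$, the new matrix is strictly diagonally dominant for small $\lambda$, hence invertible. Thus
$$p_\infty(\lambda^{Ar+1})\ge\lfloor c\lambda^{-1/8}\rfloor\quad\text{for all small }\lambda.$$

**Step 4: passage to $L^1$.** Partition $U$ and $Y$ into cubes of side $h$, where $1/h$ is an integer. Averaging over products of these cubes does not increase rank. It changes $K$ by $O(h^\alpha)$, where $\alpha\le1$ is a Hölder exponent, and it turns an $L^1$ error $h^{m+d+1}$ into a uniform error at most $h$. Hence every continuous tame kernel satisfies
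$$p_1(h^{m+d+1})\ge p_\infty(Ch^\alpha).\tag{5}$$
Together with Step 3 and $p_q\ge p_1$, this proves the lemma. ∎

### C.3 Moving discontinuities

Let $K$ be bounded and tame. Choose a closed tame null set $N$, containing the boundary of $U\times Y$, off which $K$ is $C^1$. Applying F2 to the maximum of $|\nabla K|$ on $\{\operatorname{dist}(\cdot,N)\ge\eta\}$ gives
$$|\nabla K|\le C\operatorname{dist}(\cdot,N)^{-A}\tag{6}$$
for every sufficiently large $A$. Let $D\subset N$ be the tame set of points at which the restriction of $K$ to the complement of $N$ has no limit.

**Lemma 6.** *If $D$ contains a $C^1$ manifold on which the projections to $U$ and to $Y$ are both submersions, then $K$ is slow.*

*Proof.* Give the manifold a probability measure $\mu$ with continuous, compactly supported density. Both marginals of $\mu$ have bounded densities.

Let $(a,y)\in D$. For every $h>0$, there are $a^\pm$ within $h$ of $a$ and $y^\pm$ within $h$ of $y$ with two properties. First, $|K(a^+,y^+)-K(a^-,y^-)|$ is bounded below by a positive number independent of $h$. Second, the points $(a^+,y^+)$, $(a^+,y^-)$ and $(a^-,y^-)$ lie off $N$. The mixed point can be moved off $N$ because the complement of $N$ is open and dense.

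By tame choice and F2, there is an integer $A$ such that, for all $h<1/A$, the difference can be made at least $2/A$ with the three points at distance at least $h^A$ from $N$. The sets of points $(a,y)$ for which a given $A$ works are tame, and they increase to $D$. Fix $A$ so that this set has positive measure and (6) holds. Condition $\mu$ on this set. Its marginal densities remain bounded.

Put $\eta=h^{1/(2A)}$, and draw $n=\lfloor c\eta^{-1/2}\rfloor$ independent points $(a_i,y_i)$ from $\mu$. For $i\neq j$, the point $(a_i,y_j)$ has bounded density. By F3, if $c$ is small, then with positive probability all these points are at distance at least $2\eta$ from $N$. Fix such an outcome.

For each $i$, at least one of
$$K(a_i^+,y_i^+)-K(a_i^+,y_i^-),\qquad K(a_i^+,y_i^-)-K(a_i^-,y_i^-)$$
has absolute value at least $1/A$. Suppose the first does for at least half of the indices; the other case is symmetric. On these indices, set
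$$M_{ij}=K(a_i^+,y_j^+)-K(a_i^+,y_j^-).$$
Then $|M_{ii}|\ge1/A$, and (6) gives $|M_{ij}|\le Ch\eta^{-A}=Ch^{1/2}$ for $i\ne j$.

Replace each point value by the average over the product of the balls of radius $h^{A^2+1}$ around its two arguments. By (6), the entries change by $O(h)$. Next, replace $K$ by a kernel of rank $p$ with $L^1$ error $h^{(A^2+1)(m+d)+1}$. The entries again change by $O(h)$, and the resulting matrix has rank at most $p$. Since $nh^{1/2}\to0$, it is strictly diagonally dominant for small $h$. Thus $p\ge n/2$, which is an algebraic lower bound for $p_1$. ∎

### C.4 Completion of the proofs

*Proof of Theorems 1 and 2.* The fast and slow cases exclude each other.

Suppose first that $K$ is continuous. If it is not pinned, it is slow by Lemma 5. If it is pinned, Lemma 4 gives $p_\infty=O(L^{2d})$. The kernel obtained by exchanging $a$ and $y$ has the same $p_\infty$. It is therefore not slow, so it is pinned by Lemma 5. Applying Lemma 4 to it gives $p_\infty=O(L^{2m})$. Hence $K$ is fast.

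For $d=1$, Definition 2 applied to the identity arc gives a common control set. Conversely, given such a set, Lemma 2 and Hölder continuity give $p_\infty=O(L^2)$. This proves both theorems for continuous kernels.

Now let $K$ be general. Decompose $D$ into cells on which both projections have constant rank. If both are submersions on some cell, then $K$ is slow by Lemma 6. Otherwise, each cell has a null projection, and so
$$D\subset(Z_U\times Y)\cup(U\times Z_Y)$$
for some nonempty closed tame null sets $Z_U,Z_Y$. Let $w_U,w_Y$ be the distances to these sets. Extend $K$ by its limits from the complement of $N$ to the complement of $D$. Multiply by $w_Uw_Y$, and use the value zero wherever $w_Uw_Y=0$. Since $K$ is bounded, this defines a continuous tame kernel $\widetilde K$ that equals $w_Uw_YK$ almost everywhere.

Multiplication by $w_Uw_Y$ does not increase rank and is bounded on $L^1$. So if $\widetilde K$ is not pinned, then $\widetilde K$ is slow and hence so is $K$.

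Finally, suppose that $\widetilde K$ is pinned, for this or any other choice of $Z_U,Z_Y$ as in Theorem 2. Define
$$K_\eta=\frac{\widetilde K}{\max(w_U,\eta)\max(w_Y,\eta)}.\tag{7}$$
These kernels are bounded by $\sup|K|$, and $\|K-K_\eta\|_q=O(\eta^{1/q})$ by F3. A uniform approximation of $\widetilde K$ within $\delta\eta^2$ gives one of $K_\eta$ within $\delta$, of the same rank. Taking $\eta=c\epsilon^q$ and $\delta=\epsilon/2$ shows that $K$ is fast. ∎

## D Proof of Proposition 1

Root-exponential decay for kernels of Cauchy type is classical (Widom, 1966). We give a direct proof of the bounds needed here.

Let $\kappa(a,y)=ay/(a+y)$. Since $|az/(a+z)|\le1$ for $\operatorname{Re}z>0$, the set $\{0,1\}$ controls every $\kappa(a,\cdot)$. So $\kappa$ has $p_\infty=O(L^2)$, and taking products gives the upper bound.

For the lower bound, let $T$ be a positive integer. Let $\phi$ be supported in $[0,T]$ and constant on each of the $T^2$ consecutive intervals of length $1/T$. Put $f(a)=a^{-3/2}\phi(-\log a)$. Then $\|f\|_2^2\le e^{2T}\|\phi\|_2^2$, and
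$$\iint\kappa(a,y)f(a)f(y)\,da\,dy=\iint\frac{\phi(s)\phi(t)}{2\cosh((s-t)/2)}\,ds\,dt=\frac1{2\pi}\int\frac{\pi\,|\hat\phi(\omega)|^2}{\cosh\pi\omega}\,d\omega.$$
The modulus $|\hat\phi|$ is a $2\pi T$-periodic function times $|\sin(\omega/2T)/(\omega/2T)|$. By Parseval's identity, at least a fraction $4/\pi^2$ of the mass of $|\hat\phi|^2$ lies in $|\omega|\le\pi T$. The quadratic form is therefore at least $e^{-\pi^2T}\|\phi\|_2^2\ge e^{-12T}\|f\|_2^2$.

Thus $\kappa$ has $T^2$ eigenvalues of size at least $e^{-12T}$. The product kernel has $T^{2k}$ singular values of size at least $e^{-12kT}$, so $p_\infty\ge p_2=\Omega(L^{2k})$. By (5), the same lower bound holds for $p_1$, and hence for every $q$. ∎

## E Proof of Theorem 3

**Lemma 7** (Eliminating one variable). *Let $F(x,t)$ be bounded and tame, with $t\in[0,1]$. There is a bounded tame function $W(x,\nu)$ with the following property. For every $n\ge2$, there are $O(n^2)$ parameter values $\nu_i$ and a network $\Psi_n(t,v)$ of size $O(n^2)$, all independent of $x$, such that*
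$$|\Psi_n(t,v)-F(x,t)|\le C2^{-n}$$
*whenever $|v_i-W(x,\nu_i)|\le2^{-Cn}$ for all $i$ and $t\notin E_n(x)$. For each $n$, the sets $E_n(x)$ form a tame family and have measure $O(2^{-n})$.*

*Proof.* Take the control points $\theta_i(x)$ of Lemma 1 in increasing order. The inputs $v$ approximate these points and the values $F(x,\theta_i(x)\pm\nu)$ for $\nu\in T_n$, where $F$ is extended by zero outside $[0,1]$. All of them are values of one bounded tame function $W$, whose parameter records $\nu$ and a finite label.

Let $E_n(x)$ consist of the $t$ that lie within $2^{-n}$ of a control point, or within $2^{-2n}$ of a point $\theta_i\pm r_j$ or of a midpoint of two control points. For $t\notin E_n(x)$, the network evaluates the interpolant of Lemma 2 in four steps.

1. It finds the nearest control point, the side and the mesh interval with $O(n)$ comparisons. Clipped linear ramps of width $2^{-4n}$ perform them exactly. When $C$ is large, the perturbation of the inputs does not change the results.
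2. It selects the $n$ nodal values and the local coordinate $(r-r_j)/(r_{j+1}-r_j)$. The product of a bit and a number of known range is computed exactly with $O(1)$ weights, so this step costs $O(n^2)$.
3. It converts the nodal values to monomial coefficients by a fixed $n\times n$ matrix. The entries are $2^{O(n)}$, because the Lagrange polynomials have degree less than $n$ and are $O(n)$ on $[0,1]$.
4. It applies Horner's rule. Each of the $O(n)$ products has factors of size $2^{O(n)}$ and is needed to accuracy $2^{-Cn}$. Such a product costs $O(n)$ weights (Yarotsky, 2017, Proposition 3).

Errors in the inputs and in the products are amplified by at most $2^{O(n)}$. Taking $C$ large proves the lemma. ∎

**Lemma 8.** *Let $F_s$ be a uniformly bounded tame family on $[0,1]^j$. Each $F_s$ is approximated within $2^{-n}$, outside a set of measure $2^{-n}$, by a network of size $O(n^{2j})$. The constant does not depend on $s$.*

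*Proof.* For $j=0$, use a constant. For $j\ge1$, apply Lemma 7 to the last coordinate, with $n+O(1)$ in place of $n$. Its $O(n^2)$ inputs belong to one uniformly bounded tame family on $[0,1]^{j-1}$. Approximate each of them by induction, with a large multiple of $n$ in place of $n$. A union bound and Fubini's theorem control the exceptional set. The size is $O(n^2+n^2\cdot n^{2j-2})$. ∎

After clipping the output to $[-\sup|F|,\sup|F|]$, Lemma 8 gives $L^q$ error $\epsilon$ with size $O(L^{2j})$.

*Proof of Theorem 3.* **(i)** Apply the construction of Lemma 8 to $K$, eliminating the $d$ coordinates of $y$ first. These $d$ steps give a network of size $O(L^{2d})$ that reads $y$ and $O(L^{2d})$ further inputs. Each further input is computed from $a$ alone by a network of size $O(L^{2m})$.

Take the first network as the target network. Supply each further input $v$ through the biases of two neurons, using $v=\max(v,0)-\max(-v,0)$. The hypernetwork computes these biases and outputs all other target parameters as constants. The total size is $O(L^{2d+2m})$.

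**(ii)** Take $K_\eta$ from (7), with $\eta=c\epsilon^q$ chosen so that $\|K-K_\eta\|_q\le\epsilon/2$. Put $\delta=\epsilon^4$. By Appendix C.4, there is a bounded kernel $P$ of rank $p=O(L^{2k})$ with $\sup|K_\eta-P|\le\delta$.

Fix a basis of the span of the functions $P(a,\cdot)$. Choose $y_1,\dots,y_p$ at which the absolute value of its evaluation determinant is at least half of the supremum. By Cramer's rule,
$$P(a,y)=\sum_jP(a,y_j)\,g_j(y),\qquad|g_j|\le2.$$
In the same way, $P(a,y)=\sum_if_i(a)P(a_i,y)$ with $|f_i|\le2$. Let $P_0=(P(a_i,y_j))$. Then
$$P(a,y)=f(a)^\top P_0\,g(y),\qquad(P(a,y_j))_j=f(a)^\top P_0,\qquad(P(a_i,y))_i=P_0\,g(y).$$

Let $\Gamma$ be the pseudoinverse of $P_0$ after its singular values below $\sqrt\delta$ have been set to zero. Then $\|\Gamma\|\le\delta^{-1/2}$ and $\|P_0\Gamma P_0-P_0\|\le\sqrt\delta$. Hence
$$\Big|P(a,y)-\sum_{i,j}P(a,y_j)\,\Gamma_{ji}\,P(a_i,y)\Big|\le4p\sqrt\delta.$$

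The slices $K_\eta(\cdot,y)$ and $K_\eta(a,\cdot)$ form uniformly bounded tame families, indexed by $(\eta,y)$ and $(\eta,a)$. By Lemma 8, the functions $P(\cdot,y_j)$ and $P(a_i,\cdot)$ are therefore within $2\delta$, in $L^q$, of uniformly bounded networks of sizes $O(L^{2m})$ and $O(L^{2d})$. Substituting these networks adds an error $O(p^2\sqrt\delta)=o(\epsilon)$. Absorb $\Gamma$ into the branch net. The result is a DeepONet with error at most $\epsilon$ and size
$$O(pL^{2m}+pL^{2d}+p^2)=O(L^{2(m+d)}).$$

**(iii)** Each nonzero basis function requires at least one nonzero parameter, so the claim follows from Theorem 1. ∎
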